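# EFFICIENT ESTIMATION WITH FEW OBSERVATIONS ON THE MIXING DISTRIBUTION: TWO THRESHOLDS FOR THE NORMAL SHIFT MIXTURE

Claude

*Autonomous unpublished manuscript*

SUMMARY. A shift $\theta\in(-1,1)$ is observed $n$ times through the sum of a standard normal error and a noise with unknown distribution $G$ on $[-1,1]$. The noise is also observed directly $m\le n$ times. Bhanja and Ghosh (1992) attain the information bound uniformly when $m/n$ is fixed. We show that the minimax ratio of mean squared error to the information bound is
$$n^{o(1)}\max\{1,\ \sqrt n/m,\ n/m^3\},$$
uniformly in $m$. The ratio tends to one if $m\ge n^{1/2+\delta}$ for a fixed $\delta>0$, and to infinity if $m=o(\sqrt n)$. Every sequence of estimates suffers the full polynomial loss, along a subsequence, at some $(\theta,G)$ which does not depend on $n$.

*AMS subject classification.* 62G05, 62G20, 62C20.

*Key words and phrases.* Mixture models, direct observations, information bound, minimax lower bound, unequal sample sizes.

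## 1. The model and its information bound

Direct observations on a mixing distribution make efficient estimation much easier. How many of them does one need, and how much is lost with fewer? Hasminskii and Ibragimov (1983, §3) introduced the model with both kinds of observations. Bhanja and Ghosh (1992, Theorem 6.5) gave a uniformly efficient estimate when the two kinds occur in a fixed proportion. We answer both questions, up to a factor $n^{o(1)}$, for the signal transmission problem which motivates their work (their Example 6.1).

Let $m=n^\beta$. The best possible worst case ratio of risk to information bound turns out to be as follows.

| Range | Ratio |
|---|---|
| $1/2<\beta\le 1$ | $1+o(1)$ |
| $1/4\le\beta\le1/2$ | $n^{1/2-\beta+o(1)}$ |
| $0\le\beta\le1/4$ | $n^{1-3\beta+o(1)}$ |

The efficiency results known to us for this model keep the two sample sizes comparable. They include those of Bickel and Ritov (1993) on estimating $G$ itself. Chen (2026) lets the ratio of two sample sizes vanish, in parametric models linked by exponential tilting. That semiparametric information bounds can be unattainable is due to Ritov and Bickel (1990). For one-sample location problems, Gupta, Lee, Price and Valiant (2022) show how Fisher information can mislead in finite samples, and Compton and Valiant (2025) study when two-point testing rates can be attained. We know of no earlier determination of the exponents above.

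**Model.** One observes two independent samples
$$X_i=\theta+\xi_i+\epsilon_i\quad(1\le i\le n),\qquad Y_j\quad(1\le j\le m),\qquad 1\le m\le n.$$
The $\xi_i$ and $Y_j$ have distribution $G$, the $\epsilon_i$ have the standard normal density $\gamma$, and all are independent. Here $\theta\in\Theta=(-1,1)$, and $G$ lies in the set $\mathcal G$ of all probability measures on $[-1,1]$, with the weak topology. The joint law is denoted by $P_{\theta,G}$.

*Notation.* Put $p_G=\gamma*G$ and $Gu=\int u\,dG$. The norms of $L_2(G)$ and $L_2(p_G)$ are written $\|\cdot\|_G$ and $[\cdot]_G$ respectively. Let $L_2^0(G)$ be the subspace of functions with mean zero. Define
$$s=-p_G'/p_G,\qquad A\phi(x)=\frac{1}{p_G(x)}\int\gamma(x-y)\phi(y)\,dG(y).$$

**Definition 1.1.** The information in the two samples and the *information bound* are
$$I(G)=\min_{\phi\in L_2^0(G)}\{n[s-A\phi]_G^2+m\|\phi\|_G^2\},\qquad V(G)=V_{n,m}(G)=1/I(G).\tag{1.1}$$
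Further, put
$$R(n,m)=\inf_T\ \sup_{\theta\in\Theta,\,G\in\mathcal G}\frac{E_{\theta,G}(T-\theta)^2}{V(G)},\qquad M=M(n,m)=\max\Big\{1,\frac{\sqrt n}{m},\frac n{m^3}\Big\},$$
where $T$ runs over all estimates.

If the data consist of $N$ groups, each with $p$ mixture observations and $q$ direct ones, then $I(G)$ is $N$ times the information $I^{III}$ in relation (6.4) of Bhanja and Ghosh. Thus $V(G)$ is the variance in their normal approximation.

For $h\in L_2(p_G)$, set
$$\bar h(z)=\int h(x)\gamma(x-z)\,dx,\qquad Q_G(h)=\frac{[h]_G^2}{n}+\frac{\|\bar h\|_G^2}{m}.$$
We have $p_G(x)\ge\gamma(|x|+1)$ and $|\gamma(x-a-ib)|=\gamma(x-a)e^{b^2/2}$. By the Cauchy–Schwarz inequality, $\bar h$ is therefore entire and
$$|\bar h(z)|\le C[h]_G\,e^{C|z|^2}\qquad(z\in\mathbb C),\tag{1.2}$$
with an absolute constant $C$.

**Lemma 1.1.** $V(G)=\min\{Q_G(h):h\in L_2(p_G),\ G\bar h'=1\}$.

*Proof.* In $L_2(p_G)$ we have $\langle h,s\rangle=G\bar h'$ and $\langle h,A\phi\rangle=G(\bar h\phi)$. Let $\phi$ be the minimiser in (1.1), which exists because the quadratic functional is coercive. If $G\bar h'=1$, then
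$$1=\langle h,s-A\phi\rangle+G(\bar h\phi)\le\{Q_G(h)I(G)\}^{1/2}.$$

For equality, put $h_0=s-A\phi$. The normal equations say that $n\bar h_0-m\phi$ is orthogonal to $L_2^0(G)$. It also has mean zero, so it vanishes a.e. $[G]$. Hence $\langle h_0,s\rangle=I(G)/n$. The function $h=nh_0/I(G)$ then satisfies $G\bar h'=1$ and $Q_G(h)=1/I(G)$. ∎

Note that

(1) $1/n\le V(G)\le3/m$. For the first inequality take $\phi=0$ and use $s(x)=E(\epsilon\mid\xi+\epsilon=x)$. For the second take $h(x)=x$.

(2) $V$ is unchanged when $G$ is translated within $[-1,1]$. For fixed $n,m$ it is upper semicontinuous on $\mathcal G$. Indeed, it is the infimum of $Q_G(h)/(G\bar h')^2$ over bounded $h$, and for such $h$ both numerator and denominator are continuous in $G$.

(3) The monic Hermite polynomials $\mathrm{He}_k$ satisfy $\mathrm{He}_k(y+\epsilon)=\sum_j\binom kj y^j\mathrm{He}_{k-j}(\epsilon)$. By orthogonality,
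$$E\,\mathrm{He}_k(y+\epsilon)=y^k,\qquad E\,\mathrm{He}_k(y+\epsilon)^2\le k!\,(1+y^2)^k.$$

For a polynomial $u=\sum c_ky^k$, define $N(u)=\sum\sqrt{k!}\,|c_k|$. Applying Lemma 1.1 to a multiple of $h=\sum c_k\mathrm{He}_k$, for which $\bar h=u$, we obtain
$$(Gu')^2\,V(G)\le\frac{2^{\deg u}N(u)^2}{n}+\frac{\|u\|_G^2}{m}.\tag{1.3}$$
This relation will be used for both the upper and the lower bound.

## 2. An estimate based on moments

*Convention.* In this section and in Appendix A, $n$ is sufficiently large and
$$K=\lceil 8\log n/\log\log n\rceil .$$
The letter $C$ denotes an absolute constant and $\Lambda$ a quantity of the form $C^K$. Both may change from one occurrence to the next. Thus $\Lambda=n^{o(1)}$, and $\Lambda$ absorbs powers of $\log n$. We write $u_t=u(\cdot+t)$, $V=V(G)$ and $L=\sqrt{nV}$.

The following bounds are immediate for monomials, and so hold in general.

(4) If $u,v$ have degree at most $2K$ and $|t|\le2$, then
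$$N(u')+N(u_t)\le\Lambda N(u),\qquad N(uv)\le\Lambda N(u)N(v),\qquad \max_{j\le3}\sup_{|y|\le3}|u^{(j)}(y)|\le CN(u).$$

We first replace the optimal function of Lemma 1.1 by a polynomial. The last assertion below is the essential one, since observation (4) alone would give only $\Lambda L^2$.

**Lemma 2.1.** *For every $G\in\mathcal G$ there is a polynomial $g$ of degree at most $K$ such that*
$$Gg'=1,\qquad N(g)\le\Lambda L,\qquad\|g\|_G\le C\sqrt{mV},\qquad\|g'\|_G^2\le\Lambda L.$$

*Proof.* Let $h$ be the minimiser in Lemma 1.1, so that $[h]_G\le L$ and $\|\bar h\|_G\le\sqrt{mV}$. By (1.2) and Cauchy's estimate on $|z|=\sqrt k$, the $k$th Taylor coefficient of $\bar h$ is at most $C^{k+1}Lk^{-k/2}$ in absolute value.

The Taylor polynomial $g_0$ of degree $K$ therefore has $N(g_0)\le\Lambda L$. Since $K^{-K/2}=n^{-4+o(1)}$, we also have
$$|g_0-\bar h|+|g_0'-\bar h'|\le Ln^{-2}\le\min\{1/2,\sqrt V\}\quad\text{on }[-1,1].$$
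So $g=g_0/Gg_0'$ has the first three properties.

Now take $u=gg'$. By observation (4), $N(u)\le\Lambda L^2$ and $\|u\|_G\le\Lambda L\sqrt{mV}$. Relation (1.3) gives
$$(Gu')^2V\le\Lambda(L^4/n+L^2V)\le\Lambda L^2V,$$
that is, $|Gu'|\le\Lambda L$. But $Gu'=\|g'\|_G^2+G(gg'')$, and $|G(gg'')|\le\Lambda L\sqrt{mV}\le\Lambda L$ by observation (1). ∎

The next lemma bounds the difference between two shifts which fit the same data.

**Lemma 2.2.** *Let $G,G_1\in\mathcal G$ and $|t|\le2$. Suppose that every polynomial $u$ of degree at most $2K$ satisfies*
$$|G_1u-Gu|\le\Lambda m^{-1/2}(\|u\|_G+\|u\|_{G_1}),\tag{2.1}$$
$$|G_1u-Gu_t|\le\Lambda n^{-1/2}N(u).\tag{2.2}$$
*Then $t^2\le\Lambda MV(G)$.*

*Proof.* The choice $u(y)=y$ gives
$$|t|\le\Lambda m^{-1/2}.\tag{2.3}$$
Let $\deg u\le K$. Apply (2.2) to $u^2$ and expand $u_t$ by Taylor's formula. This gives
$$\|u\|_{G_1}\le\|u\|_G+|t|\,\|u'\|_G+Ct^2N(u)+\Lambda n^{-1/4}N(u).$$
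Insert this in (2.1) and add (2.2). Both $n^{-1/2}$ and $m^{-1/2}n^{-1/4}$ are at most $\sqrt{M/n}$, so
$$|Gu_t-Gu|\le\Lambda\Big\{\sqrt{M/n}\,N(u)+m^{-1/2}\big(\|u\|_G+|t|\,\|u'\|_G+t^2N(u)\big)\Big\}.\tag{2.4}$$

Take $g$ from Lemma 2.1, and put $B=Gg''$ and $\rho=\sqrt{L/m}+L/m$. By Taylor's formula and (2.3),
$$|Gg'_t-Gg'-tB|\le\Lambda t^2L\le\Lambda\rho,\qquad |Gg_t-Gg-t-t^2B/2|\le\Lambda|t|^3L\le\Lambda|t|\rho .$$
Apply (2.4) first to $u=g'$ and then to $u=g$. With Lemma 2.1 and (2.3), we get
$$|tB|\le\Lambda\{\sqrt{MV}+\rho\},\qquad|t+t^2B/2|\le\Lambda\{\sqrt{MV}+|t|\rho\}.$$
As $|t|\le 2$, it follows that
$$|t|\le\Lambda_1\{\sqrt{MV}+|t|\rho\}$$
for a fixed $\Lambda_1=C^K\ge1$.

If $\rho\le1/(2\Lambda_1)$, then $|t|\le2\Lambda_1\sqrt{MV}$, as required. Otherwise $L/m\ge1/(16\Lambda_1^2)$, so that $V=L^2/n\ge m^2/(\Lambda n)$. In this case (2.3) gives
$$t^2\le\Lambda/m\le\Lambda(n/m^3)V\le\Lambda MV.\qquad∎$$

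We now construct the estimate. It combines Hermite estimates of moments (see Wu and Yang, 2020) with the device of a majority vote over blocks, which goes back to Nemirovsky and Yudin (1983).

**Definition 2.1.** Put $b=\lceil8\log n\rceil$ and $\lambda^2=32b(2K+1)5^{2K}$. If $m<b$, set $T^*=0$.

Otherwise form $b$ disjoint blocks, each containing $\lfloor n/b\rfloor$ of the $X$'s and $\lfloor m/b\rfloor$ of the $Y$'s. Write "av" for an average within a block. A block *accepts* $(\theta,G)\in[-1,1]\times\mathcal G$ if
$$\Big|\operatorname{av}\mathrm{He}_k(X)-\int(\theta+y)^kdG(y)\Big|\le\lambda\sqrt{k!/n}\quad\text{for all }k\le2K,\tag{2.5}$$
$$|\operatorname{av}u(Y)-Gu|\le\lambda m^{-1/2}\|u\|_G\quad\text{whenever }\deg u\le2K.\tag{2.6}$$
Let $T^*$ be the least $\theta$ for which some $(\theta,G)$ is accepted by more than half of the blocks. Set $T^*=0$ if there is no such $\theta$.

The conditions are closed jointly in the data and the parameters, and $[-1,1]\times\mathcal G$ is compact. So $T^*$ is well defined and measurable.

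**Lemma 2.3.** *For all $\theta\in\Theta$ and $G\in\mathcal G$, $\ E_{\theta,G}(T^*-\theta)^2\le\Lambda MV(G)$.*

*Proof.* If $m<b$, then $MV\ge b^{-3}$ by observation (1), while the risk is at most one. Suppose then that $m\ge b$, and consider one block and the true parameter.

By observation (3) and Chebyshev's inequality, (2.5) fails with probability at most $2b(2K+1)5^{2K}/\lambda^2=1/16$.

For (2.6), choose polynomials $e_j$ forming an orthonormal basis of the image in $L_2(G)$ of the polynomials of degree at most $2K$. Almost surely the $Y$'s lie in the support of $G$, where all $G$-null polynomials vanish. Hence (2.6) holds as soon as
$$\sum_j(\operatorname{av}e_j(Y)-Ge_j)^2\le\lambda^2/m.$$
The sum has mean at most $2b(2K+1)/m$. So (2.6) also fails with probability at most $1/16$.

By Hoeffding's inequality, more than half of the blocks accept the truth, except with probability $e^{-9b/32}\le n^{-2}$. When they do, some block accepts both $(\theta,G)$ and a pair $(T^*,G_1)$. Then (2.6) implies (2.1). Applying (2.5) to the monomials of $u(\cdot-T^*)$ and using observation (4), we get (2.2) with $t=\theta-T^*$.

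By Lemma 2.2 the risk is at most $\Lambda MV+4n^{-2}$. Since $MV\ge1/n$, the result follows. ∎

## 3. Parameters which cannot be told apart

We need two constructions. In the first, a few atoms which are too light to be seen directly imitate a shift of one heavy atom. It uses moment matching, a standard tool for normal mixtures (see Wu and Yang, 2020).

In the second, a light isolated atom acts as a marker. The $X$'s locate it accurately, but the $Y$'s usually miss it. This is a two-sample relative of the spike example in Gupta *et al.* (2022, §1.1).

Both constructions survive convolution with any fixed finitely supported distribution. That is what will allow us to superpose them. Below, $\mathrm{TV}$ denotes total variation distance.

**Lemma 3.1.** *Fix $0<\eta<1$ and $0<w\le1/4$. For all large $n$ and all $m\le n$ one can choose $t\in(0,w]$ and finitely supported distributions $H_0,H_1$ on $[-w,w]$ with the following properties.*

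(a) $\mathrm{TV}(P_{0,H_0},P_{t,H_1})\le1/2$.

(b) *For each finitely supported distribution $F$ on $[-1/2,1/2]$ there is $n_0=n_0(F,\eta,w)$ such that*
$$t^2\ge n^{-\eta}M\,V(F*H_i)\qquad(i=0,1;\ n\ge n_0;\ m\le n).$$

*Proof.* The choice of $t,H_0,H_1$ will not involve $F$. Let $z_0$ be the largest atom of $F$. Positive constants $c,C$ may depend on $\eta$ and $w$, and in the proof of (b) also on $F$. We use the inequality
$$\mathrm{TV}(P^{\otimes l},Q^{\otimes l})^2\le l\int(\sqrt{dP}-\sqrt{dQ})^2.\tag{3.1}$$

*Case 1: $M\le n^{\eta/2}$.* Take $H_0=H_1=\delta_0$ and $t=n^{-1/2}$. The distance in (a) is $2\Phi(1/2)-1<1/2$. Apply (1.3) to $u(y)=(y-z_0)\prod(y-z)^2$, the product being over the other atoms of $F$. This gives $V(F)\le C/n$, and (b) follows.

*Case 2: $M>n^{\eta/2}$ and $m\ge n^{1/4}$.* Here $M=\sqrt n/m$. Fix an integer $k\ge\max\{2,1/\eta\}$ and solve the Vandermonde system
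$$\sum_{j=1}^kv_j\,j=1,\qquad\sum_{j=1}^kv_j\,j^{2r+1}=0\quad(1\le r<k).$$
Put $\kappa=1/\sum|v_j|$. Let $x_j=j$ if $v_j\ge0$, and $x_j=-j$ otherwise. Define
$$\alpha=\frac1{4m},\qquad a=M^{-1/(2k)},\qquad\tau=\frac{\alpha a\kappa}{1-\alpha},\qquad \mu=(1-\alpha)\delta_{-\tau}+\alpha\kappa\sum_j|v_j|\,\delta_{ax_j}.$$
Let $H_0$ be $\mu$ translated by $\tau$, let $H_1$ be the reflection of $H_0$ about zero, and put $t=2\tau$. Since $a\le n^{-\eta/(4k)}$, the restrictions on $t$ and on the supports hold for large $n$.

Each $H_i$ has mass at least $1-\alpha$ at zero. So the laws of the two $Y$-samples are within $m\alpha=1/4$ in total variation.

The two densities of $X_1-\tau$ are $p_\mu(x)$ and $p_\mu(-x)$. Their sum is at least $2(1-\alpha)e^{-\tau^2/2}\gamma(x)\ge\gamma(x)$. The moments $\mu_r$ of $\mu$ satisfy $\mu_1=0$ and, for odd $r\ge3$,
$$|\mu_r|\le\tau^r+\alpha(ka)^r\,1\{r>2k\}.$$
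Use the expansion $\gamma(x-y)=\gamma(x)\sum_r\mathrm{He}_r(x)y^r/r!$. The integral in (3.1) is then at most
$$\int\frac{\{p_\mu(x)-p_\mu(-x)\}^2}{\gamma(x)}dx=4\sum_{r\text{ odd}}\frac{\mu_r^2}{r!}\le C(\tau^6+\alpha^2a^{4k+2})\le C\Big(n^{-3/2}+\frac{a^2}n\Big).$$
This is $o(1/n)$, which proves (a).

For (b), the nonzero atoms of $H_0$ are among the points $y_j=ax_j+\tau$, and $a/2\le|y_j|\le2ka$ for large $n$. The polynomial
$$g(y)=y\prod_{j=1}^k(1-y/y_j)$$
vanishes on the support of $H_0$. It has $g'(0)=1$, $|g'(y_j)|\le C$ and $N(g)\le Ca^{-k}=C\sqrt M$. Put
$$u(y)=g(y-z_0)\prod_{z\ne z_0}\Big(\frac{y-z}{z_0-z}\Big)^J,$$
where $z$ runs over the atoms of $F$. The integer $J$, depending only on $\eta$ and $k$, is chosen so that $a^{J-1-k}\le n^{-2}$.

On $z_0+\operatorname{supp}H_0$ we have $u=0$, and this part of $F*H_0$ contributes $F\{z_0\}(1+O(\alpha))$ to $(F*H_0)u'$. On each of the other sets $z+\operatorname{supp}H_0$ we have $|u|+|u'|\le Ca^{J-1-k}\le1/n$. Also $N(u)\le C\sqrt M$, and the degree of $u$ is bounded.

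Hence (1.3) gives $V(F*H_0)\le CM/n$. Replacing $y_j$ by $-y_j$ gives the same bound for $H_1$. Since $t^2\ge ca^2/m^2=cM^{2-1/k}/n$, we obtain
$$t^2/V(F*H_i)\ge cM^{1-1/k}.\tag{3.2}$$
The right side is at least $cMn^{-\eta/2}$, because $M\le\sqrt n$. This proves (b).

*Case 3: $M>n^{\eta/2}$ and $m<n^{1/4}$.* Here $M=n/m^3$. Put
$$\alpha=\frac1{4m},\qquad a=n^{-\eta/4},\qquad r=\lceil7\sqrt m\rceil,\qquad t=a/r.$$
Let $D$ give mass $(r-|j|)^2/S$ to the point $jt$ for each integer $|j|\le r$, where $S=(2r^3+r)/3$. Take
$$H_0=(1-\alpha)D+\alpha\delta_{w/2},$$
and let $H_1$ be $H_0$ translated by $-t$.

The $X$-samples have exactly the same law under $(0,H_0)$ and $(t,H_1)$. For $D$ and its translate, the integral in (3.1) equals $2r/S\le3/r^2$. So the laws of the $Y$-samples are within $m\alpha+\sqrt{3m}/r\le1/2$ of each other. This proves (a).

Put $z_1=z_0+w/2$. Let $Z$ consist of the points $z$ and $z+w/2$, as $z$ runs over the atoms of $F$, with $z_1$ removed. Define
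$$u(y)=(y-z_1)\prod_{z\in Z}\Big(\frac{y-z}{z_1-z}\Big)^J,$$
with $J=J(\eta)$ such that $a^{J-1}\le n^{-2}$. This polynomial does not depend on $n$ or $m$. It has $u(z_1)=0$ and $u'(z_1)=1$.

Every other atom of $F*H_0$ is within $a$ of $Z$, and there $|u|+|u'|\le1/n$ for large $n$. Hence
$$(F*H_0)u'\ge\alpha F\{z_0\}-1/n\ge c/m.$$
By (1.3) and observation (2), $V(F*H_i)\le Cm^2/n$ for $i=0,1$. Since $t^2\ge cn^{-\eta/2}/m$, the ratio $t^2/V(F*H_i)$ is at least $cMn^{-\eta/2}$. This proves (b). ∎

## 4. The exact order of the loss

One more lemma is needed, for the range in which nothing is lost. Its proof is in Appendix A.

**Lemma 4.1.** *For fixed $\delta>0$, $R(n,m)\to1$ as $n\to\infty$, uniformly over $n^{1/2+\delta}\le m\le n$.*

Lemmas 2.3, 3.1 and 4.1 lead to the main result.

**Theorem 4.2.** *Consider the model of Section 1, and let $M=\max\{1,\sqrt n/m,n/m^3\}$.*

(a) *There is an absolute constant $C$ such that, for each $\eta>0$, all sufficiently large $n$ and all $1\le m\le n$,*
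$$n^{-\eta}M\le R(n,m)\le M\exp(C\log n/\log\log n).$$
*The estimate $T^*$ achieves the upper bound.*

(b) *$R(n,m)\to1$ if $n^{1/2+\delta}\le m\le n$ for a fixed $\delta>0$, and $R(n,m)\to\infty$ if $m=o(\sqrt n)$.*

(c) *Let $1\le m_n\le n$ be any sequence, and let $T_n$ be any estimates based on samples of sizes $n$ and $m_n$. There is a single $(\theta,G)\in\Theta\times\mathcal G$ such that, for every $\eta>0$,*
$$\limsup_{n\to\infty}P_{\theta,G}\big\{(T_n-\theta)^2\ge n^{-\eta}M(n,m_n)\,V_{n,m_n}(G)\big\}\ge\frac14 .$$

*Proof.* (a) The upper bound is Lemma 2.3. For the lower bound, use Lemma 3.1 with $F=\delta_0$ and $w=1/4$. Part (a) of that lemma shows that every estimate $T$ satisfies
$$P_{0,H_0}\{|T|\ge t/2\}+P_{t,H_1}\{|T-t|\ge t/2\}\ge1/2.\tag{4.1}$$
One of the two risks is thus at least $t^2/16$. So $R\ge n^{-\eta}M/16$, and $\eta$ is arbitrary.

(b) The first assertion is Lemma 4.1. For the second, the range $m<n^{1/4}$ is covered by (a). Suppose that $m\ge n^{1/4}$ and $M=\sqrt n/m\to\infty$. Use the construction of Case 2 with $k=2$ and $F=\delta_0$. The product involving $J$ is now empty, so the argument needs only $a\to0$. Relations (3.2) and (4.1) give $R\ge c\sqrt M\to\infty$.

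(c) We choose $n_j,w_j,t_j,H_{j,0},H_{j,1}$ recursively, starting from $w_1=1/4$. At stage $j$, let $\mathcal F_j$ be the finite set of convolutions
$$H_{1,\omega_1}*\cdots*H_{j-1,\omega_{j-1}},\qquad\omega_i\in\{0,1\},$$
with $\mathcal F_1=\{\delta_0\}$.

Apply Lemma 3.1 with $w=w_j$ and $\eta=\eta_j=1/(j+1)$. Take $n_j>n_{j-1}$ so large that its conclusions hold for every $F\in\mathcal F_j$. This defines $t_j,H_{j,0},H_{j,1}$. Write $V_j$ and $M_j$ for $V$ and $M$ at the sample sizes $(n_j,m_{n_j})$.

By observation (2), we can choose $0<w_{j+1}\le w_j/2$ so that
$$V_j(F*H_{j,i}*W)\le2V_j(F*H_{j,i})$$
for all $F\in\mathcal F_j$, $i=0,1$, and all distributions $W$ on $[-2w_{j+1},2w_{j+1}]$.

For $\omega\in\{0,1\}^{\mathbb N}$, put
$$\theta_\omega=\sum_j\omega_jt_j,\qquad G_\omega=H_{1,\omega_1}*H_{2,\omega_2}*\cdots .$$
Since $\sum w_j\le1/2$, these define a point of $\Theta\times\mathcal G$. By construction,
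$$t_j^2\ge\tfrac12\,n_j^{-\eta_j}M_jV_j(G_\omega)\quad\text{for all }j\text{ and }\omega.\tag{4.2}$$

Let $\pi_j(\omega)=P_{\theta_\omega,G_\omega}\{|T_{n_j}-\theta_\omega|\ge t_j/2\}$. This is a Borel function of $\omega$, since the joint law depends weakly continuously on $\omega$.

Suppose $\omega$ and $\omega'$ differ only in coordinate $j$. The corresponding joint laws arise from $P_{0,H_{j,0}}$ and $P_{t_j,H_{j,1}}$ by the same operation: add a constant to the $X$'s, and add independent noise with a common distribution to every observation. This cannot increase total variation. As in (4.1), we get $\pi_j(\omega)+\pi_j(\omega')\ge1/2$.

Following Assouad (1983), average over independent fair coordinates $\omega_i$. Then $E\pi_j\ge1/4$ for every $j$. Fatou's lemma applied to $1-\pi_j$ gives $E\limsup_j\pi_j\ge1/4$. So $\limsup_j\pi_j(\omega)\ge1/4$ for some $\omega$. Since $\eta_j\to0$, relation (4.2) proves (c) at $(\theta_\omega,G_\omega)$. ∎

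*Remark 4.1.* Suppose $m_n\le n^{1/2-\delta}$ for some $\delta>0$. By part (c), no sequence of estimates makes $(T_n-\theta)/\sqrt{V_{n,m_n}(G)}$ tight at every $(\theta,G)$. So Theorem 6.5 of Bhanja and Ghosh cannot be extended to this range, even if one gives up uniformity, normality and the optimal constant. For $m\ge n^{1/2+\delta}$, part (b) recovers uniform efficiency, in the sense of mean squared error.

*Remark 4.2.* The difference of the two sample means gives only $R\le3n/m$. The improvement comes from applying (2.2) to squares. In this way the mixture sample limits the variance which can hide in the part of $G$ missed by the direct sample.

*Remark 4.3.* We have not determined the factor $n^{o(1)}$ in part (a), nor the limit of $R$ when $m$ is of exact order $\sqrt n$. No claim is made about the cost of computing $T^*$.

## Appendix A

*Proof of Lemma 4.1.* For $G=\delta_0$ we have $V=1/n$, and the problem is that of a normal mean in $(-1,1)$. The van Trees inequality (Gill and Levit, 1995), with prior density $\cos^2(\pi\theta/2)$, bounds the minimax risk below by $1/(n+\pi^2)$. Hence $\liminf R\ge1$.

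For the upper bound, note that $\Lambda\sqrt n/m\to0$ for every $\Lambda$. All error terms below are uniform in $m$, $\theta$ and $G$.

*The estimate.* Reserve $m_0=\lceil m/\log n\rceil$ observations from each sample. Let $\tilde\theta$ be the mean of the reserved $X$'s minus that of the reserved $Y$'s. Let $\hat G$ be the empirical distribution of the reserved $Y$'s.

Put $r=4\sqrt{\log n}$, and let $\mathcal H$ consist of the square integrable functions vanishing outside $[-r,r]$. Choose $f\in\mathcal H$ which minimises $Q_{\hat G}(f)$, to within a factor $1+1/n$, subject to $\hat G\bar f'=1$. For a measurable choice, normalise the first suitable member of a fixed dense sequence in $\mathcal H$. Define
$$T=\tilde\theta+\operatorname{av}f(X-\tilde\theta)-\operatorname{av}\bar f(Y),$$
where the averages are over the unreserved observations. Our estimate is the projection of $T$ on $[-1,1]$.

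*The reserved sample.* Outside an event of probability $O(n^{-2})$, we have
$$|\tilde\theta-\theta|+\sup_y|(\hat G-G)([-1,y])|\le\Lambda m^{-1/2},\tag{A.1}$$
$$|(\hat G-G)u|\le\Lambda m^{-1/2}\{\|u\|_G+m^{-1/2}N(u)\}\quad\text{whenever }\deg u\le K.\tag{A.2}$$
Relation (A.1) follows from subgaussian tail bounds and the Dvoretzky–Kiefer–Wolfowitz inequality.

For (A.2), take a basis of the polynomials of degree at most $K$ which is orthonormal for the quadratic form $\|u\|_G^2+m^{-1}\sum k!\,c_k^2$. Each member $e$ has $\|e\|_G\le1$ and $|e|\le2\sqrt m$ on $[-1,1]$. Bernstein's inequality gives $|(\hat G-G)e|\le C(\log n)^2m^{-1/2}$, except with probability $2n^{-3}$. A union bound and the Cauchy–Schwarz inequality yield (A.2).

By Taylor truncation, as in Lemma 2.1, (A.2) extends to entire functions with $|u(z)|\le De^{C|z|^2}$, with $D$ in place of $N(u)$. From now on we work on the event where (A.1) and (A.2) hold.

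*Comparison of $Q_{\hat G}$ and $Q_G$.* For $|x|\le r$, the values of $\gamma(x-y)$ over $|y|\le1$ lie within a factor $e^{2r+1}\le\Lambda$ of each other. Integration by parts and (A.1) therefore give
$$|p_{\hat G}(x)/p_G(x)-1|\le\Lambda m^{-1/2}\qquad(|x|\le r).$$
For $h\in\mathcal H$, apply the extension of (A.2) to $\bar h^2$, using (1.2). This gives
$$\frac{|(\hat G-G)\bar h^2|}{m}\le\Lambda\Big\{\frac{[h]_G\|\bar h\|_G}{m^{3/2}}+\frac{[h]_G^2}{m^2}\Big\}\le\Lambda\Big(\frac{\sqrt n}m+\frac n{m^2}\Big)Q_G(h).$$
These two bounds give the first relation below. The second follows from (A.1), (1.2) and integration by parts. Uniformly over $h\in\mathcal H$,
$$Q_{\hat G}(h)=(1+o(1))Q_G(h),\qquad|(\hat G-G)\bar h'|\le\Lambda m^{-1/2}[h]_G.\tag{A.3}$$

Let $h$ now be the minimiser in Lemma 1.1, and put $h_0=h1_{[-r,r]}$. Then $[h_0]_G\le\sqrt{nV}\le\sqrt{3n/m}$. The Cauchy–Schwarz inequality and the bound $p_G(x)\ge\gamma(|x|+1)$ give
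$$|\bar h_0-\bar h|+|\bar h_0'-\bar h'|\le Ce^{-r^2/8}[h]_G\le Cn^{-3/2}\sqrt V\quad\text{on }[-1,1].$$
Hence $Q_G(h_0)\le(1+o(1))V$. By (A.3), also $\hat G\bar h_0'=1+o(1)$. Comparing $f$ with $h_0/\hat G\bar h_0'$ and using (A.3) again, we obtain
$$Q_G(f)\le(1+o(1))V,\qquad[f]_G\le C\sqrt{nV}.\tag{A.4}$$

*The risk.* Condition on the reserved observations, and put $t=\theta-\tilde\theta$. Since $\hat G\bar f'=1$, the bias of $T$ is
$$-t+G(\bar f_t-\bar f)=t\,(G-\hat G)\bar f'+O(t^2[f]_G).$$
By (A.1), (A.3) and (A.4), its absolute value is at most $\Lambda\sqrt{nV}/m=o(\sqrt V)$.

On $[-r,r]$ we have $p_G(x-t)\le e^{|t|(r+1)}p_G(x)$. So the conditional variance of $T$ is at most
$$\frac{e^{|t|(r+1)}[f]_G^2}{n-m_0}+\frac{\|\bar f\|_G^2}{m-m_0}\le(1+o(1))V.$$
Projection on $[-1,1]$ does not increase the error, and it bounds the squared error by four. The exceptional event thus contributes $O(n^{-2})=o(V)$ to the risk. Therefore $\limsup R\le1$. ∎
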